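# How Many States Does Viterbi Training Need? An Exact Staircase for Slow HMMs with One Unambiguous Symbol

Claude

*Autonomous unpublished manuscript*

## Abstract

Allahverdyan and Galstyan solved a Hidden Markov Model (HMM) with one unambiguous symbol for which Viterbi Training (VT) attains the same free energy as Maximum Likelihood (ML). We determine how far this equality extends to slow sources of the same class, in which a fixed continuous-time chain is sampled so finely that the mean run of ambiguous symbols has length $m\to\infty$. VT is optimized globally, on infinite data, over all HMMs with $K$ states. The resulting gap per run is a staircase in $K$. If $m^{(r-1)/r}\ll K\ll m^{r/(r+1)}$, it converges to the relative entropy from the limiting run-length density to the scale mixtures of gamma densities of shape $r$. For one three-state source, the best model with $o(\sqrt m)$ states scores asymptotically no better than independent coin tosses. For one four-state source, $m^{\rho}$ states leave a positive gap for every $\rho<1$. If the trial model must itself have an unambiguous symbol, $o(m)$ states leave a positive gap whenever the limiting density is not exponential.

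## 1 Introduction

ML estimation fits an HMM by the total probability of the observations. VT fits it by the probability of the best hidden path. Allahverdyan and Galstyan [1] described the two objectives as free energies $F_1$ and $F_\infty$ and compared them on HMMs with one unambiguous symbol, that is, a symbol which only one state can emit. They solved a three-state example whose ambiguous states have no self-loops. There $\min F_\infty=\min F_1$, so VT removes transitions without losing any fit. They interpreted this as an automatic Occam's razor and reported numerical evidence that the example is typical of its class.

Earlier comparisons of the two methods give upper bounds on the difference between their objectives [2], or study the bias of VT and its correction [3]. In duration modeling it is known that a chain of self-loops loses its peaked length distribution when only the best path is scored; see, e.g., [4]. One remedy is to specify short durations explicitly and attach a geometric tail [5]. As an HMM, this is a truncated version of the counter representation of a renewal process [6]. Long optimal paths of a fixed generic chain repeat a single cycle, apart from a part of length $O(K^2)$ [7], and exact representations of best-path weights are studied in [8]. To our knowledge, these works do not determine how well the best model of a given size can do.

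Here we answer this question for sources whose ambiguous states evolve slowly, as they do in a finely sampled recording of an ion channel. ML needs only the true number of states, however large the mean run length $m$ is. For VT we find possible thresholds at
$$K\asymp m^{1/2},\quad m^{2/3},\quad m^{3/4},\ \dots$$
and compute the limiting gap between consecutive thresholds. In the $r$-th window, the best VT score equals the best ML score of a mixture of chains of $r$ exponential phases. Some power $K=m^\rho$ with $\rho<1$ closes the gap if and only if the Laplace transform of the limiting run-length density has only real poles. In particular, the equality $\min F_\infty=\min F_1$ can fail for three states once self-loops are allowed.

The exponents have a simple origin. A path that spends time of order $m$ on each of $j$ cycles has at least about $(m/K)^j$ companions of comparable probability. They share only about $m$ lengths, and VT keeps one path of each length. Hence $j$ cycles can be used without a large loss only if $(m/K)^j\lesssim m$.

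Two of our tools have close precedents. Norris, Peres and Zhai [9] bound hitting probabilities by decomposing hitting times into sums of geometric variables. Section 4 gives a decomposition of that kind for optimal paths. Our construction also uses the Gumbel-max trick [10], in the way it is used in the Poisson functional representation of Li and El Gamal [11].

## 2 Slow Hidden Markov Process

The source has states $1,\dots,L$. State $1$ emits the symbol $1$, and all other states emit the symbol $2$.

Fix a continuous-time chain on $\{2,\dots,L\}$ that is eventually absorbed from every state. Let $\alpha$ be its initial row vector, $Q$ its rate matrix, and $q=-Q\mathbf 1$ its vector of absorption rates. The absorption time $X$ has the phase-type density
$$f(x)=\alpha e^{Qx}q .$$
We choose the unit of time so that $\mathbb E X=1$.

For large $m$, the associated *slow source* jumps from state $1$ to $\{2,\dots,L\}$ according to $\alpha$. It moves among these states by the matrix $I+Q/m$ and returns from $s$ to $1$ with probability $q_s/m$. The lengths $T_1,T_2,\dots$ of the runs of $2$'s are independent copies of a variable $T$ with
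$$t_k\equiv\Pr[T=k]=\frac1m\,\alpha\Big(I+\frac Qm\Big)^{k-1}q\quad(k\ge1),\qquad \mathbb ET=m. \tag{1}$$

All limits below are taken as $m\to\infty$ with $\alpha$ and $Q$ fixed. There are constants $C,c>0$ such that
$$\sup_{k\ge1}|m t_k-f(k/m)|\to0,\qquad m t_k\le Ce^{-ck/m}. \tag{2}$$
Indeed, $(I+Q/m)^{k-1}-e^{Qk/m}\to0$ uniformly for bounded $k/m$. The exponential bound follows by iterating over a time after which all row sums are below $1/2$. By (2), $T/m\to X$ in law, and dominated convergence gives for the entropy of $T$
$$H(T)-\ln m\to-\int f\ln f. \tag{3}$$

## 3 Parameter Estimation

### 3.1 Free energies

A trial model is any HMM with at most $K$ states, transition probabilities $\hat p(s|s')$ and emission probabilities $\hat\pi(x|s)$. A *path of length $k$ from $a$ to $b$* is a state sequence $a=s_0,s_1,\dots,s_k,b$ that emits $k$ symbols $2$ and then a symbol $1$. Its weight is
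$$w=\hat\pi(1|b)\,\hat p(b|s_k)\prod_{i=1}^k\hat\pi(2|s_i)\,\hat p(s_i|s_{i-1}).$$
The weights of all paths from a fixed state $a$ sum to at most $1$.

Let $V_{ab}(k)$ be the largest weight of a path of length $k$ from $a$ to $b$. The VT free energy per run is
$$F_\infty=-\lim_{n\to\infty}\frac1n\,\mathbb E\ln\max_{a_0,\dots,a_n}\prod_{i=1}^nV_{a_{i-1}a_i}(T_i). \tag{4}$$
The limit exists in $[0,\infty]$ by subadditivity. This is the objective of [1] with the boundary factors dropped. Dividing it by $m+1$ gives the free energy per symbol.

The ML free energy $F_1$ is defined in the same way from the total probability of the observations. We have $F_\infty\ge F_1\ge H(T)$, and the source itself attains $F_1=H(T)$. The gap between the two methods is therefore
$$\Delta_m(K)=\inf F_\infty-H(T), \tag{5}$$
where the infimum runs over all trial models with at most $K$ states.

### 3.2 The staircase

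Let $\gamma_{r,\lambda}(x)=\lambda^rx^{r-1}e^{-\lambda x}/(r-1)!$. Let $\mathcal G_r$ be the set of densities $\int\gamma_{r,\lambda}\,d\nu(\lambda)$, where $\nu$ is a probability measure on $(0,\infty)$. Put
$$d_r=\inf_{g\in\mathcal G_r}\mathrm{KL}(f\|g),\qquad \mathrm{KL}(f\|g)=\int f\ln\frac fg. \tag{6}$$

Below, $E_1,E_2,\dots$ are independent exponential variables of mean $1$, and $\Gamma_r=E_1+\dots+E_r$. The ratios $E_i/\Gamma_r$, $i\le r$, are jointly independent of $\Gamma_r$. Hence, for any $\theta_i\ge0$,
$$\sum_{i=1}^r\theta_iE_i=\Theta\,\Gamma_r\quad\text{with $\Theta$ independent of $\Gamma_r$.} \tag{7}$$
Thus $\mathcal G_r$ contains the density of every sum of at most $r$ independent exponential variables. In particular, $\mathcal G_r\subset\mathcal G_{r+1}$ and $\infty>d_1\ge d_2\ge\cdots$.

**Theorem 1.** *Fix a slow source and an integer $r\ge1$, and let $K=K(m)$.*

*(a) If $K/m^{r/(r+1)}\to0$, then $\liminf\Delta_m(K)\ge d_r$.*

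*(b) If $K/m^{(r-1)/r}\to\infty$, then $\limsup\Delta_m(K)\le d_r$.*

*When both conditions hold, $\Delta_m(K)\to d_r$.*

The next two sections prove this theorem.

## 4 Cycle Decomposition

Fix a trial model, an initial state $a$ and an integer $M\ge2$. For every $b$ and $k\ge1$ with $V_{ab}(k)>0$, *select* one optimal path.

We regard the two ends of a path as extra vertices, distinct from its inner vertices. The *type* of a path is the vector of its edge counts. It determines the endpoint, the length and the weight. Only paths of positive weight are considered.

**Lemma 1.** *There are disjoint families of types with the following properties.*

*(i) The selected paths whose types belong to no family have total weight at most $1/M$.*

*(ii) The members of a family share their endpoint. They are indexed by $(n_1,\dots,n_J)\in\mathbb Z_{\ge0}^J$ for some $J\ge0$, and have lengths and weights*
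$$k=k_0+\sum_{i=1}^Jc_in_i,\qquad w=W\prod_{i=1}^J(1-e^{-h_i})\,e^{-h_in_i}. \tag{8}$$
*Here $k_0\le(M+1)K$, the $c_i$ are positive integers with $\sum_ic_i\le K$, and $0<h_1\le\dots\le h_J$.*

*(iii) The numbers $W$ of all families sum to at most $1$.*

*Proof.* Call a type *rigid* if fewer than $M$ paths have it. If the path selected for $(b,k)$ has a non-rigid type, the paths of length $k$ to $b$ have total weight at least $MV_{ab}(k)$. These selected paths therefore have total weight at most $1/M$. It remains to put each rigid type in a family.

Take a path of rigid type $\tau$ and a vertex $v$ that it visits $N_v\ge M+1$ times. The $N_v-1$ excursions between consecutive visits to $v$ can be permuted without changing the type. A list of at least $M$ items, not all equal, has at least $M$ distinct orderings. Hence all these excursions equal one closed walk $C_v$.

The walk $C_v$ is a simple cycle. Otherwise some $u\ne v$ occurs twice in it, so that $N_u\ge2M\ge M+1$. Then $u$ has one excursion that avoids $v$ and another that contains $v$, contradicting the previous paragraph.

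Call a simple cycle *heavy* if each of its edges has count at least $M$. Each $C_v$ is heavy, because its edges have counts at least $N_v-1$. Distinct heavy cycles are vertex-disjoint. If they met, they would separate at a vertex $v$ with two outgoing edges of count at least $M\ge2$. Such a vertex has $N_v\ge M+1$, so all but at most one of the departures from it follow $C_v$, a contradiction.

Let $C_1,\dots,C_J$ be the heavy cycles and $c_1,\dots,c_J$ their lengths. Disjointness gives $\sum c_i\le K$. Subtract from $\tau$ the largest multiple of each $C_i$ that leaves it heavy. The result $\tau_0$ has the same support and the same balance of in- and out-degrees as $\tau$. By Euler's theorem it is the type of a path. A vertex with $N_v\ge M+1$ has lost at least $N_v-1-M$ visits, so $\tau_0$ has length $k_0\le(M+1)K$.

The family of $\tau$ consists of all $\tau_0+\sum n_iC_i$ with $n_i\ge0$. These are types of paths, and they all have the same set of edges of count at least $M$. Any member thus determines the cycles $C_i$ and the type $\tau_0$, so distinct families are disjoint.

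The weights of all types sum to at most $1$. It follows that each $C_i$ has weight $e^{-h_i}<1$. Taking $W$ to be the total weight of the family gives (8) and (iii). ∎

We will use two consequences. First, a family contains at most one selected type of each length, since its endpoint is fixed. Second, under the probabilities $w/W$ we may write $n_i=\lfloor E_i/h_i\rfloor$.

## 5 Optimization of $F_\infty$

### 5.1 Lower bound

Assume $K=o(m^{r/(r+1)})$. Let $\varphi$ be positive and continuous on the compact interval $[0,\infty]$, with maximum $\|\varphi\|$. Put
$$A=\max_{\theta\in[0,\infty]}\mathbb E\varphi(\theta\Gamma_r),\qquad A_m=\sup\sum_{b}\sum_{k\ge1}V_{ab}(k)\,\varphi(k/m),$$
where the supremum runs over trial models with at most $K$ states and over initial states $a$. We first show that
$$\limsup A_m\le A. \tag{9}$$
Fix $M\ge2$, $\eta>0$ and $R>0$, and divide the families of Lemma 1 into two kinds.

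Suppose first that $J>r$ and $h_{r+1}\le\eta m^{-1/(r+1)}$. By (8), every member has weight at most $W\eta^{r+1}/m$. At most $Rm$ selected members have length at most $Rm$. The contribution of the family to the sum is therefore at most
$$W\Big(R\eta^{r+1}\|\varphi\|+\sup_{x\ge R}\varphi(x)\Big).$$

For every other family we sum over all members, selected or not, and obtain $W\,\mathbb E\varphi(k/m)$. Let $Y=\sum_{i\le\min(r,J)}c_iE_i/(mh_i)$. For $i>r$ we have $\mathbb En_i\le1/h_i\le m^{1/(r+1)}/\eta$. Hence
$$\mathbb E\Big|\frac km-Y\Big|\le\frac{(M+2)K+Km^{1/(r+1)}/\eta}{m}\to0.$$
The function $\varphi$ is bounded and uniformly continuous, and (7) gives $\mathbb E\varphi(Y)\le A$. So the contribution is at most $W(A+o(1))$, uniformly over families and trial models.

By parts (i) and (iii) of Lemma 1,
$$\limsup A_m\le\frac{\|\varphi\|}M+\max\Big\{A,\ R\eta^{r+1}\|\varphi\|+\sup_{x\ge R}\varphi(x)\Big\}.$$
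Let $M\to\infty$, then $\eta\to0$, and then $R\to\infty$. Since $\varphi(\infty)\le A$, this proves (9).

We now pass to the free energy. Replacing a maximum by a sum and using the independence of the runs gives
$$\mathbb E\max_{a_0,\dots,a_n}\prod_{i=1}^n\frac{V_{a_{i-1}a_i}(T_i)\,\varphi(T_i/m)}{t_{T_i}}\le KA_m^n .$$
By Jensen's inequality and (4), every trial model satisfies $F_\infty-H(T)\ge\mathbb E\ln\varphi(T/m)-\ln A_m$. Together with (9) and $-\ln A\ge1-A$, this yields
$$\liminf\Delta_m(K)\ge\mathbb E\ln\varphi(X)+1-A. \tag{10}$$

It remains to optimize over $\varphi=e^u$. Let $\overline{\mathcal G}_r$ be the set of laws of $\Theta\Gamma_r$, where $\Theta\in[0,\infty]$ is independent of $\Gamma_r$. This set is convex and weakly compact, being a continuous affine image of the probability measures on $[0,\infty]$. The right side of (10) equals $\min_{G\in\overline{\mathcal G}_r}\Lambda(u,G)$, where
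$$\Lambda(u,G)=\int uf+1-\int e^u\,dG.$$

The function $\Lambda$ is concave and continuous in $u\in C[0,\infty]$. It is affine and continuous in $G$, which ranges over a compact convex set. Under these conditions Sion's minimax theorem [12] allows us to exchange $\sup_u$ and $\min_G$. The Donsker–Varadhan formula [13] states that
$$\mathrm{KL}(f\|G)=\sup_{u}\Big[\int uf-\ln\int e^u\,dG\Big],$$
and optimizing over an additive constant in $u$ shows that this equals $\sup_u\Lambda(u,G)$. Therefore
$$\liminf\Delta_m(K)\ge\min_{G\in\overline{\mathcal G}_r}\mathrm{KL}(f\|G).$$

A minimizer has no mass at $0$ or $\infty$, since removing such mass and renormalizing would lower the divergence. The minimum is thus $d_r$. This proves Theorem 1(a), and also shows that the infimum in (6) is attained.

### 5.2 Unambiguous clocks

To prove part (b), we first build a gamma-shaped run length from a bounded number of networks. In the range of lengths that matters, each network will have at most one path of each length.

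Fix $\lambda,\delta>0$, and put
$$D=\lfloor(\delta m)^{1/r}\rfloor,\qquad c_0=D^{r-1},\qquad c_j=D^{r-1}+D^{j-1}\quad(1\le j<r).$$
Let $z=e^{-\lambda/m}$, and let $n_0,\dots,n_{r-1}$ be independent with $\Pr[n_j=n]=(1-z^{c_j})z^{c_jn}$. The *clock of rate $\lambda$* produces the length
$$k=r+\sum_{j=0}^{r-1}c_jn_j. \tag{11}$$
Write $P_\lambda(k)$ for its distribution. We claim that for every $x>0$,
$$\liminf\, mP_\lambda(\lceil mx\rceil)\ge\Big(1-\frac{(r-1)\delta}x\Big)_+^{r-1}\gamma_{r,\lambda}(x). \tag{12}$$

For $r=1$ the clock is geometric and (12) is immediate. Let $r\ge2$ and $k=\lceil mx\rceil$. Every solution of (11) has the same probability,
$$z^{k-r}\prod_j(1-z^{c_j})=(1+o(1))\,\frac{\lambda^r\delta^{r-1}e^{-\lambda x}}m .$$
After eliminating $n_0$, the solutions are the nonnegative integer vectors $(n_1,\dots,n_{r-1})$ with
$$\sum_{j\ge1}n_jD^{j-1}\equiv k-r\pmod{D^{r-1}},\qquad\sum_{j\ge1}c_jn_j\le k-r.$$

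By uniqueness of base-$D$ expansions, each box $Dv+\{0,\dots,D-1\}^{r-1}$ with $v\in\mathbb Z_{\ge0}^{r-1}$ contains exactly one solution of the congruence. This solution also satisfies the inequality if
$$\sum_j v_j\le \xi\equiv\frac{k-r}{Dc_{r-1}}-(r-1).$$
There are at least $\xi_+^{r-1}/(r-1)!$ such vectors $v$, and $\xi\to x/\delta-(r-1)$. This proves (12).

Next we separate the solutions of (11). Fix $R>0$ and an integer $B>R/\delta$. For large $m$ and $k\le Rm$, distinct solutions have distinct residue vectors modulo $B$. To see this, suppose two solutions differ by $Be$ for an integer vector $e$. Then
$$|e_j|\le\frac{Rm}{BD^{r-1}}<D,\qquad\sum_jc_je_j=0.$$
The second relation gives $\sum_{j\ge1}e_jD^{j-1}\equiv0\pmod{D^{r-1}}$. Reading this digit by digit, we find $e_1=\dots=e_{r-1}=0$, and then $e_0=0$.

Condition the clock on its residues $\bar n_j\in\{0,\dots,B-1\}$. Then $n_j=\bar n_j+Bn_j'$, where the $n_j'$ are independent geometric variables with ratios $z^{Bc_j}$. This conditional clock is realized by a network of states that emit $2$. The network is a line of $\sum c_j\bar n_j$ states followed by $r$ cycles of lengths $Bc_j$, each entered and left at the same vertex. It has $O(m^{(r-1)/r})$ states, and at most one path of each length $k\le Rm$.

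Now take a finite mixture $g=\sum_i\nu_i\gamma_{r,\lambda_i}$ and a number $\omega\in(0,1)$. Use the clock of rate $\lambda_i$ with probability $(1-\omega)\nu_i$. With probability $\omega$, use a single state with self-loop probability $e^{-1/m}$. Splitting the clocks by residues gives a set $\mathcal Y$ of networks with probabilities $p(y)$. The size of $\mathcal Y$ does not depend on $m$.

Let $U_y(k)$ be the largest weight of a path of length $k$ through the network $y$, and let $\bar U(k)=\sum_yp(y)U_y(k)$. Then $m\bar U(k)\ge\frac\omega2e^{-k/m}$ for all $k\ge1$, and (12) gives
$$\liminf\, m\bar U(\lceil mx\rceil)\ge\tilde g(x)\equiv\omega e^{-x}+(1-\omega)\,\mathbf 1_{x<R}\Big(1-\frac{(r-1)\delta}x\Big)_+^{r-1}g(x).$$
The first bound and (2) give an integrable lower bound for $mt_{\lceil mx\rceil}\ln(m\bar U(\lceil mx\rceil))$. Fatou's lemma and (3) then yield
$$\limsup\big[-\mathbb E\ln\bar U(T)-H(T)\big]\le\int f\ln\frac f{\tilde g}. \tag{13}$$

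For any $\varepsilon>0$, the right side can be made smaller than $d_r+\varepsilon$. Let $g^*$ attain (6). Approximate its mixing measure weakly by finitely supported ones, and let $\delta\to0$ and $R\to\infty$. Then $\tilde g\to\omega e^{-x}+(1-\omega)g^*$ pointwise, while $\tilde g\ge\omega e^{-x}$ throughout. By Fatou's lemma the upper limit of the right side of (13) is at most $d_r-\ln(1-\omega)$. It suffices to take $\omega$ small.

### 5.3 From a sum to a maximum

The quantity $\bar U$ is still a sum over networks, whereas VT takes a maximum. We remove the difference by choosing the networks for $N$ runs at once. The following lemma is proved in the Supplementary Material.

**Lemma 2.** *Let $p$ be a positive probability vector on a set of $n$ elements $\zeta$. Let $U(\zeta)\ge0$ be random variables such that $\ln\sum_\zeta p(\zeta)U(\zeta)$ is integrable. Then there is a non-random positive probability vector $\mu$ with*
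$$\mathbb E\ln\max_\zeta\mu(\zeta)U(\zeta)\ge\mathbb E\ln\sum_\zeta p(\zeta)U(\zeta)-\ln\big(2+2\ln(n+1)\big).$$

Apply the lemma to the words $\zeta=(y_1,\dots,y_N)\in\mathcal Y^N$, with $p(\zeta)=\prod_ip(y_i)$ and $U(\zeta)=\prod_iU_{y_i}(T_i)$. The sum on the right is then $\prod_i\bar U(T_i)$.

The trial model has a hub state that emits $1$. From the hub it chooses a word $\zeta$ with probability $\mu(\zeta)$. It then passes through private copies of the networks $y_1,\dots,y_N$, separated by private states that emit $1$, and returns to the hub. For this model
$$F_\infty\le-\mathbb E\ln\bar U(T)+\frac1N\ln\big(2+2\ln(|\mathcal Y|^N+1)\big).$$

Choose $N$, independently of $m$, so that the last term is below $\varepsilon$. The model contains $N|\mathcal Y|^N$ networks and therefore has $O(m^{(r-1)/r})$ states. By (13), the upper limit of its gap is at most $d_r+2\varepsilon$. This proves Theorem 1(b).

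## 6 The Simplest Sources

### 6.1 A chain of identical phases

Let the source pass through $\ell=L-1$ ambiguous states in a row, leaving each with probability $\ell/m$. Then $f=\gamma_{\ell,\ell}$, and $d_r=0$ for $r\ge\ell$.

For $r\le\ell$ and $\lambda=r+s>0$,
$$\mathbb E\,\frac{\gamma_{r,\lambda}(X)}{\gamma_{r,r}(X)}=\frac{(1+s/r)^r}{(1+s/\ell)^\ell}\le1.$$
The inequality is that of the arithmetic and geometric means, applied to $r$ copies of $1+s/r$ and $\ell-r$ ones. By Jensen's inequality, $\mathbb E\ln[g(X)/\gamma_{r,r}(X)]\le0$ for every $g\in\mathcal G_r$, with equality only for $g=\gamma_{r,r}$. So $\gamma_{r,r}$ is the unique minimizer in (6), and
$$d_r=\ln\frac{\ell^\ell\,(r-1)!}{r^r\,(\ell-1)!}+(\ell-r)\big(\psi(\ell)-\ln\ell-1\big), \tag{14}$$
where $\psi$ is the digamma function. Uniqueness gives $d_1>\dots>d_\ell=0$, so the staircase has exactly $L-2$ drops. The first limiting gaps, in nats per run, are as follows.

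| | $K\ll m^{1/2}$ | $m^{1/2}\ll K\ll m^{2/3}$ | $m^{2/3}\ll K\ll m^{3/4}$ | $K\gg m^{3/4}$ |
|---|---|---|---|---|
| $L=3$ | 0.116 | 0 | 0 | 0 |
| $L=4$ | 0.251 | 0.041 | 0 | 0 |
| $L=5$ | 0.363 | 0.107 | 0.021 | 0 |

Here $d_1=\mathrm{KL}(f\|e^{-x})$, which is also the limiting gap of the one-state model that emits $1$ with probability $1/(m+1)$. With $o(\sqrt m)$ states, VT gains asymptotically nothing over independent observations.

In the notation of [1], the case $L=3$ is $p_1=1$, $q_2=r_1=2/m$ and $q_0=r_0=1-2/m$. Its gap tends to $\ln2-\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant. The restriction $q_0=r_0=0$ therefore cannot be dropped from the equality $\min F_\infty=\min F_1$ found there.

### 6.2 Sources with infinitely many steps

If the source obeys detailed balance, then $Q$ is self-adjoint for the stationary weights and $f(x)$ is proportional to $\langle q,e^{Qx}q\rangle$. This is the familiar fact that $f$ is then a mixture of exponentials, so $d_1=0$. For general sources the number of steps is governed by the poles of the Laplace transform of $f$.

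**Corollary.** *Fix a slow source. If the Laplace transform of $f$ has only real poles, then $\Delta_m(m^\rho)\to0$ for some $\rho<1$. Otherwise $d_r>0$ for all $r$, while $d_r\to0$. In that case the staircase has infinitely many drops, and $\liminf\Delta_m(m^\rho)>0$ for every $\rho<1$.*

The proof is in the Supplementary Material. The second case occurs with four states. Start in state $2$, and let $2\to3$ and $3\to4$ have rate $6$. From state $4$, let both absorption and the jump to $2$ have rate $3$. The transform is $1/[2(1+s/6)^3-1]$, which has two non-real poles.

## 7 Trial Models with One Unambiguous Symbol

The models of Section 5.3 have many states that emit $1$. In [1] only one trial state can emit $1$, although it may also emit $2$. Let $\Delta^{\rm u}_m(K)$ be the gap (5) restricted to such models. For them $F_\infty=-\mathbb E\ln V(T)$, where $V=V_{11}$. Theorem 1(a) applies to this class, but more is true.

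**Theorem 2.** *Fix a slow source whose density $f$ is not exponential. If $K/m\to0$, then $\liminf\Delta^{\rm u}_m(K)>0$. If $K/m\to\infty$, then $\Delta^{\rm u}_m(K)\to0$.*

*Proof.* Let $K=o(m)$. The idea is that $\ln w$ is linear in each cycle count, whereas $\ln f$ is curved.

Since $f$ is analytic and not exponential, there are a compact interval $I\subset(0,\infty)$ and $\sigma>0$ such that on $I$
$$f>0,\qquad|(\ln f)'|\le1/\sigma,\qquad|(\ln f)''|\ge\sigma.$$
Take a compact interval $I'$ in the interior of $I$ with $p_*=\int_{I'}f>0$. Fix $0<\delta\le1$. Call $k$ *matched* if $k/m\in I'$ and $|\ln(V(k)/t_k)|\le\delta$. We bound the weight of the selected paths of matched length in each family of Lemma 1.

If $J=0$ or $h_1>\delta$, the mean length in the family is at most $(M+1)K+K/\delta=o(m)$. By Markov's inequality, its members with $k/m\in I'$ have weight $o(1)W$.

Otherwise condition on $n_2,\dots,n_J$ and write $n_1=\lfloor E_1/h_1\rfloor$. By (8), there are constants $x_0$, $\kappa$ and $\theta>0$ with
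$$|k/m-x_0-\theta E_1|\le K/m,\qquad|\ln(mw)-\kappa+E_1|\le\delta.$$
Put $\Phi(e)=e+\ln f(x_0+\theta e)$. By (2), for large $m$ a selected member of matched length must satisfy
$$x_0+\theta E_1\in I,\qquad|\Phi(E_1)-\kappa|\le3\delta. \tag{15}$$

If $\theta\le\sigma/2$, then $\Phi'\ge1/2$ on the interval concerned, and (15) confines $E_1$ to a set of length at most $12\delta$. If $\theta>\sigma/2$, then $|\Phi''|\ge\sigma^3/4$. The set where $|\Phi'|\le\sqrt\delta$ is then an interval of length at most $8\sqrt\delta/\sigma^3$. On each side of it, (15) holds on a set of length at most $6\sqrt\delta$. In both cases (15) has probability at most $C_*\sqrt\delta$, where $C_*=12+8/\sigma^3$.

Summing over the families and using Lemma 1(i), we get
$$\Pr[T\text{ is matched}]\le e^\delta\big(C_*\sqrt\delta+1/M+o(1)\big).$$
Choose $\delta$ small and $M$ large, so that this is eventually below $p_*/2$. For large $m$, the ratio $Z=V(T)/t_T$ then satisfies $|\ln Z|>\delta$ with probability at least $p_*/3$. The quantity $Z-1-\ln Z$ is always nonnegative, and on this event it is at least $\delta^2/3$. Since $\mathbb EZ\le1$,
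$$F_\infty-H(T)=-\mathbb E\ln Z\ge\mathbb E[Z-1-\ln Z]\ge p_*\delta^2/9 .$$
All estimates were uniform over trial models, so the first claim follows.

For the second claim we use a counter with a geometric tail, as in [5, 6]. Let $K-2$ states reproduce $t_k$ exactly for $k\le K-2$, and let one further state have self-loop probability $e^{-1/m}$. Put $P=\Pr[T>K-2]$. For $k>K-2$ we have $V(k)\ge Pe^{-k/m}/(2m)$. By (2), the gap is at most
$$-P\ln P+\sum_{k>K-2}t_k\big(\ln(2C)+k/m\big),$$
and this tends to $0$ when $K/m\to\infty$. ∎

## 8 Summary

For slow sources with one unambiguous symbol, the gap between VT and ML is controlled by the number of trial states relative to the time scale $m$. With $m^{(r-1)/r}\ll K\ll m^{r/(r+1)}$ states, VT attains in the limit the best likelihood of a mixture of chains of $r$ exponential phases, and nothing more. For the three-state source of Section 6.1, ML needs three states. For VT the threshold for closing the gap is $K\asymp\sqrt m$, and it rises to $K\asymp m$ within the model class of [1]. Below $\sqrt m$ states, a model that discards all temporal dependence is asymptotically optimal for VT.

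These results concern the global optimum on infinite data, with the gap measured per run. They do not say whether the VT iteration finds that optimum, and the constants in our construction are large. At a threshold $K\asymp m^{r/(r+1)}$, Theorem 1 places the limit points of the gap between $d_{r+1}$ and $d_r$. The shape of this crossover remains open.

## References

[1] A. Allahverdyan and A. Galstyan. Comparative analysis of Viterbi training and maximum likelihood estimation for HMMs. *NIPS*, 2011. arXiv:1312.4551.

[2] N. Merhav and Y. Ephraim. Maximum likelihood hidden Markov modeling using a dominant sequence of states. *IEEE Trans. Signal Process.* 39, 1991.

[3] J. Lember and A. Koloydenko. The adjusted Viterbi training for hidden Markov models. *Bernoulli* 14, 2008. arXiv:0803.2394.

[4] T. Vinař. *Enhancements to Hidden Markov Models for Gene Finding and Other Biological Applications*. PhD thesis, University of Waterloo, 2005.

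[5] B. Brejová and T. Vinař. A better method for length distribution modeling in HMMs and its application to gene finding. *CPM*, 2002.

[6] S. Marzen and J. P. Crutchfield. Informational and causal architecture of discrete-time renewal processes. arXiv:1408.6876.

[7] E. H. Kuo. Viterbi sequences and polytopes. arXiv:math/0401342.

[8] S. Almagor, I. Jecker, F. Mazowiecki, Ł. Orlikowski, D. Purser and H. Sinclair-Banks. Representing one letter weighted automata over the tropical semiring. arXiv:2606.26038.

[9] J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822.

[10] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012. arXiv:1206.6410.

[11] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64, 2018.

[12] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

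[13] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[14] C. A. O'Cinneide. Phase-type distributions and invariant polytopes. *Adv. Appl. Probab.* 23, 1991.

## Supplementary Material

**Proof of Lemma 2.** Take independent exponential variables $E_\zeta$ of mean $1$, independent of $U$, and put
$$S=\sum_\zeta\frac{p(\zeta)}{E_\zeta},\qquad\mu(\zeta)=\frac{p(\zeta)}{SE_\zeta}.$$
Given $U$, the minimum of $E_\zeta/(p(\zeta)U(\zeta))$ is exponential with rate $\sum_\zeta p(\zeta)U(\zeta)$. Since $\mathbb E\ln E_\zeta=-\gamma_{\rm E}$, averaging over both $U$ and the $E_\zeta$ gives
$$\mathbb E\ln\max_\zeta\mu(\zeta)U(\zeta)=\mathbb E\ln\sum_\zeta p(\zeta)U(\zeta)+\gamma_{\rm E}-\mathbb E\ln S.$$

The variable $E_*=n\min_\zeta E_\zeta$ is exponential with mean $1$, and
$$S\le\Big(1+\frac1{E_*}\Big)\sum_\zeta\frac{p(\zeta)}{E_\zeta+1/n}.$$
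For the first factor, $\mathbb E\ln(1+1/E_*)=\mathbb E\ln(1+E_*)+\gamma_{\rm E}\le\ln2+\gamma_{\rm E}$. For the second, splitting the integral at $1$ gives $\mathbb E(E_\zeta+1/n)^{-1}\le\ln(n+1)+1$. By Jensen's inequality,
$$\mathbb E\ln S\le\gamma_{\rm E}+\ln\big(2+2\ln(n+1)\big).$$
The required inequality thus holds on average over the $E_\zeta$, and hence for some realization of them. ∎

**Proof of the Corollary.** O'Cinneide [14] proved that a phase-type distribution whose Laplace transform has only real poles has a finite bidiagonal representation. If that representation has $r$ states, the distribution is a mixture of sums of at most $r$ independent exponential variables. By (7), $f\in\mathcal G_r$, so $d_r=0$. Theorem 1(b) then applies for any $\rho>(r-1)/r$.

Conversely, suppose $d_r=0$. The infimum in (6) is attained, so $f=\int\gamma_{r,\lambda}\,d\nu(\lambda)$. Both sides are analytic in the right half-plane, and the integral gives
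$$|f(1+iy)|\le|1+iy|^{r-1}f(1)\qquad(y\in\mathbb R). \tag{16}$$
On the other hand, $f(z)=\sum_jP_j(z)e^{-\lambda_jz}$, where the $-\lambda_j$ are the distinct poles and the $P_j$ are nonzero polynomials.

Suppose that some pole is not real. The poles come in conjugate pairs, so $\chi=\max_j\operatorname{Im}\lambda_j$ is positive. Let $n$ be the largest degree of $P_j$ among the indices with $\operatorname{Im}\lambda_j=\chi$. As $y\to+\infty$,
$$f(1+iy)=y^ne^{\chi y}\big(\Omega(y)+o(1)\big).$$
Here $\Omega$ is a nontrivial linear combination of the functions $e^{-iy\operatorname{Re}\lambda_j}$, with distinct frequencies. Its mean square is positive, so it does not tend to $0$. This contradicts (16). A non-real pole therefore forces $d_r>0$ for all $r$. Given $\rho<1$, Theorem 1(a) with $r/(r+1)>\rho$ gives $\liminf\Delta_m(m^\rho)>0$.

Finally, we show that $d_r\to0$ for every source. The density of $X\Gamma_r/r$, with independent factors, is
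$$g_r(x)=\mathbb E\Big[\frac r{\Gamma_r}\,f\Big(\frac{rx}{\Gamma_r}\Big)\Big],$$
and it belongs to $\mathcal G_r$. Since $f$ is bounded and continuous and $r/\Gamma_r\to1$ in mean, $g_r\to f$ pointwise. For $0<\omega<1$, the density $\omega e^{-x}+(1-\omega)g_r$ also belongs to $\mathcal G_r$. Fatou's lemma gives $\limsup_r d_r\le-\ln(1-\omega)$, and we let $\omega\to0$. ∎
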